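\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cost}{\mathfrak C}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tb}{\bar\tau}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{A Comparison Theorem for\\ Generalised and Standard Hybrid Monte Carlo\\
in Massive Lattice Gauge and Spin Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We compare the Generalised Hybrid Monte Carlo (GHMC) algorithm,
which includes the Kramers algorithm, with standard HMC for interacting
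theories. We treat pure gauge theories with the Wilson action and principal
chiral models, at any coupling where correlations decay exponentially. Costs are
measured by equilibrium autocorrelations of volume averages of local
polynomials, with the volume $V$ taken to infinity first. Consider GHMC with any
mixing angle, geometrically distributed trajectory lengths, a leapfrog step
proportional to $V^{-1/4}$, and bounded mean energy error. We give an explicit
tuning of HMC whose cost, for every such observable, is at most a constant times
the sum of the GHMC cost and the cost of one HMC trajectory. The constant is
uniform on compact intervals of non-zero couplings and does not depend on the
correlation length. Under the same hypotheses, GHMC with trajectories of bounded
mean length needs at least $V^{1/4}\chi^{3/4}$ leapfrog steps to decorrelate an
observable of large susceptibility $\chi$. We assume neither convexity of the
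action nor independence of successive Metropolis tests.
\end{abstract}

\section{Introduction}

Hybrid Monte Carlo (HMC) \cite{dkpr} discards the momenta after each trajectory.
Horowitz \cite{horowitz} proposed to refresh them only partially, in the extreme
case after every leapfrog step. This gives the Kramers, or second order Langevin
Monte Carlo (L2MC), algorithm. Both belong to the family of Generalised HMC
(GHMC) algorithms, and one would like to know whether any member of this family
scales better than HMC as the correlation length $\xi$ grows.

Kennedy and Pendleton \cite{kp} studied this question for free fields, treating
successive Metropolis tests as independent. They found costs $V^{5/4}\xi$ for
HMC and $V^{5/4}\xi^{3/2}$ for L2MC, and only a small gain from optimising over
the whole family. They expected much of this to persist in interacting theories.
Simulations of gauge theories do show comparable performance \cite{jl,ls2}.
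However, the free field exponents themselves are not expected to survive
interactions \cite{ls1}, so the free calculation does not settle the matter.

In this paper we prove a comparison between the algorithms that requires no
knowledge of either exponent. It holds in the large volume limit of gauge and
spin theories with exponential clustering, under the conditions on the tuning
listed in Section~\ref{sec:tuning}. Up to the price of one trajectory, HMC
matches GHMC within a factor that does not depend on $\xi$. We also obtain an
interacting version of the exponent $3/2$, as a lower bound.

The mechanism is as follows. Let the step size be $\ell V^{-1/4}$ with
$\ell\le1$, and consider L2MC. Noise in the momenta cannot help faster than at a
rate of order one in molecular dynamics (M\kern-.1emD) time. Rejections reverse
all the momenta at a rate of order $\ell^2$. HMC can take steps $1/\ell$ times
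longer, and if it refreshes at the geometric mean $\ell$ of these two rates it
matches L2MC on both counts. The Metropolis test is thus essential to the
argument.

Earlier rigorous work addresses different situations. Beskos \emph{et al.}
\cite{bprss} derived the $V^{-1/4}$ step size of HMC for product measures. For
convex actions and exact dynamics, both full and partial refreshment attain the
optimal order of relaxation time \cite{clw,el}; this comparison relies on
computing that order, which is out of reach for gauge theories. The orderings of
\cite{al} compare acceptance rules and refreshment rates for a fixed underlying
dynamics. Bou-Rabee \cite{br} and Oberd\"orster \cite{ob} prove accelerated
mixing for convex actions when the Metropolis random number is made persistent
\cite{neal}. That modification lies outside the family studied here. We know of
no earlier comparison of the discretised algorithms that is uniform in $\xi$ for
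a non-convex field theory.

Section~\ref{sec:results} defines the algorithms and states the results.
Sections~\ref{sec:fields} and~\ref{sec:leapfrog} describe equilibrium
fluctuations and their leapfrog evolution in large volume.
Section~\ref{sec:auto} extracts from the GHMC autocorrelation function a current
whose size is limited by rejections. Section~\ref{sec:costs} compares the costs,
and Section~\ref{sec:concl} lists what remains open. The operator estimates are
proved in the Appendix.

\section{Algorithms and Results}
\label{sec:results}

\subsection{Lattice Theories}

Let $\mathbb G$ be a compact connected group of unitary matrices with a
bi-invariant metric. Each site of a periodic lattice of volume $V=L^d$ carries a
fixed number of variables $\phi\in\mathbb G$; in a gauge theory these are its
$d$ links. An index $i$ labels a variable together with an element of an
orthonormal basis of the Lie algebra. The corresponding generator of left
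multiplication is $e_i$, and the corresponding momentum is $\pi_i$.

Let $\cP$ be the real polynomials in finitely many momenta and real and
imaginary parts of matrix elements. Let $\cP_0\subset\cP$ be those without
momenta. For $O\in\cP$ write $O_x$ for its translate by $x$, and put
\[
 \bar O=V^{-1/2}\sum_x\bigl(O_x-\E O\bigr),\qquad
 \chi_O=\lim_{V\to\infty}\E\,\bar O^2 .
\]
Expectations are taken with weight $e^{-H}$ relative to Haar and Lebesgue
measure, where
\[
 H=\tfrac12\sum_i\pi_i^2+S,\qquad S=\beta\sum_x s_x,\qquad s\in\cP_0,
\]
and $S$ is not constant. We say that $S$ is of \emph{Wilson type} if
$\sum_ie_i^2S=-k_0S$ for a constant $k_0$. The Wilson plaquette action, the
principal chiral models and the XY model are of this type, after an additive
constant is dropped.

\begin{assumption}\label{ass}
Expectations of local polynomials converge as $L\to\infty$. There are
$c_0,\xi<\infty$ such that, for all large $L$ and all $O,O'\in\cP_0$ supported
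on sets $Y,Y'$,
\[
 |\operatorname{Cov}(O,O')|\le c_0^{|Y|+|Y'|}\,\|O\|_\infty\|O'\|_\infty\,
 e^{-\operatorname{dist}(Y,Y')/\xi}.
\]
\end{assumption}

This says that the theory is in a massive phase. It holds at strong coupling by
the cluster expansion \cite{os}, and we assume it throughout. \emph{No constant
in our results depends on $c_0$ or $\xi$}, apart from the dependence on $\chi_Q$
specified below for actions not of Wilson type.

\subsection{Generalised Hybrid Monte Carlo}

Let $U$ be the leapfrog step of size $h=\delta\tau$: a half step in $\pi$, a
full step $\phi\mapsto e^{h\pi}\phi$, and another half step in $\pi$. Let
$F:\pi\mapsto-\pi$ and $\delta H_n=H\circ U^n-H$. One GHMC update consists of
three parts.
\begin{enumerate}
\item Draw $n\in\{1,2,\dots\}$ from the geometric distribution with mean
 $\bar n\ge1$.
\item Apply $U^n$ with probability $\alpha=\min(1,e^{-\delta H_n})$, using a
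 fresh random number, and apply $F$ otherwise.
\item Replace $\pi$ by $\pi\cos\vartheta+\pi'\sin\vartheta$, where $\pi'$ is
 standard Gaussian noise and $0\le\vartheta\le\pi/2$.
\end{enumerate}
HMC is the case $\vartheta=\pi/2$ and L2MC is the case $\bar n=1$. The mean
trajectory length is $\tb=\bar nh$.

\subsection{Tunable Parameters and Cost}
\label{sec:tuning}

A \emph{tuning} is a choice of parameters for each volume such that
\begin{equation}\label{eq:tuning}
 h=\ell V^{-1/4},\qquad \tb\to\tau\in[0,\infty),\qquad \ell^2\tau_-\le M .
\end{equation}
Here $\ell>0$, $\tau_-=\min(\tau,1)$ and $\tau_+=\max(\tau,1)$. The angle
$\vartheta$ may depend on $V$ in any way. We shall see that the mean energy error
is of order $(\ell^2\tau_-)^2$, so the last condition only keeps it bounded.
L2MC has $\tau=0$ and satisfies it for every $\ell$.

Let $\Omega\in\cP_0$ with $\chi_\Omega>0$, and let $C_\Omega(j)$ be the
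normalised equilibrium autocorrelation function of $\bar\Omega$ after $j$
updates. As in \cite{kp} we work with its Laplace transform. For $B>0$ put
\[
 z=e^{-\bar n/BV^{1/4}},\qquad
 \sigma^2=1+2\sum_{j\ge1}z^jC_\Omega(j),\qquad
 \cost(B)=\bar nV^{-1/4}\sigma^2,\qquad v(B)=\frac{1-z}{1+z}\,\sigma^2 .
\]
The estimator $(1-z)\sum_{j\ge0}z^j\bar\Omega(\phi_j)$ averages over a run of
about $BV^{1/4}$ leapfrog steps. Its variance is $v(B)$ times that of a single
measurement. The quantity $\cost(B)$ is the cost per independent measurement in
such a run, in units of $V^{5/4}$. For $B=\infty$ it is the cost used
in~\cite{kp}.

\subsection{Results}

Fix $\mathbb G$, $d$, $s$, $M$ and a compact interval $I\subset(0,\infty)$, and
let $\beta\in I$ satisfy Assumption~\ref{ass}. Constants $C$ and $c$, and those
implied by $\lesssim$ and $\asymp$, depend only on the fixed data. If $S$ is not
of Wilson type they may also depend on an upper bound for $\chi_Q$, where $Q$ is
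the density defined in~\eqref{eq:Q}.

\begin{theorem}\label{thm:main}
Given a GHMC tuning \eqref{eq:tuning}, run HMC with step size $V^{-1/4}$ and
mean trajectory length
\[
 \tau_*=\frac{\max(\tau,1)}{\min(\ell,1)} .
\]
Then for every $\Omega\in\cP_0$ with $\chi_\Omega>0$ and every $B>0$,
\[
 \limsup_{V\to\infty}\cost_{\rm HMC}(B)\le
 C\Bigl(\liminf_{V\to\infty}\cost_{\rm GHMC}(B)+\tau_*\Bigr).
\]
\end{theorem}

The constant is independent of $\Omega$, of the tuning and of $B$, so one may let
$B\to\infty$ afterwards. The term $\tau_*$ is the cost of one HMC trajectory.
For $\ell\le1$ it is also what GHMC spends on one trajectory or on one unit of
MD time, whichever is longer. It therefore matters only for observables that
show no slowing down on that scale.

\begin{theorem}\label{thm:csd}
For each $\Omega\in\cP_0$ there is $c_\Omega>0$, depending only on $\Omega$ and
the data above, with the following property. For every tuning
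\eqref{eq:tuning} with $\tau_+\le c_\Omega\chi_\Omega^{1/2}$,
\[
 B\le\chi_\Omega^{3/4}\tau_+^{-1/2}\quad\Longrightarrow\quad
 \liminf_{V\to\infty}v(B)\ge c_\Omega .
\]
\end{theorem}

If $\chi_\Omega\sim\xi^{2-\eta}$, then L2MC, and GHMC with bounded mean
trajectory length, have a cost exponent of at least $\frac34(2-\eta)$. This is a
bound of dynamical by static exponents, in the spirit of Li and Sokal
\cite{lisokal}. At $\eta=0$ it is the free field value $3/2$.

For L2MC nothing is gained by scaling the step size differently, up to and
including the scaling $h\propto V^{-1/6}$ that keeps its acceptance rate fixed.

\begin{proposition}\label{prop:other}
Let $\bar n=1$, let $Vh^6$ be bounded, and let $hV^{1/4}$ tend to $0$ or to
$\infty$. Then $\liminf v(B)\ge c$ for every $B$, every $\Omega\in\cP_0$ with
$\chi_\Omega>0$, and every choice of angles.
\end{proposition}

\section{Fluctuation Fields}
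\label{sec:fields}

\subsection{The Gaussian Limit}

By Assumption~\ref{ass}, joint cumulants of translates of local polynomials
decay exponentially with the diameter of the set of translations; to see this,
split that set at its largest gap. Thus $k$th cumulants of the variables
$\bar O$ are $O(V^{1-k/2})$. These variables converge jointly, with all moments,
to centred Gaussians $W(O)$ with covariance $(O,O')=\lim\E\,\bar O\bar O'$.
Ordinary volume averages converge to constants in every $L^p$. The same holds if
we add an independent copy of the momenta.

Let $\cH$ be the completion of $\cP$, modulo null vectors, in this inner product
\cite{spohn}. The map $W$ extends to $\cH$. A \emph{cylinder function} has the
form
\[
 g=\Psi\bigl(W(O_1),\dots,W(O_m)\bigr),
\]
where $\Psi$ is smooth and all its derivatives have polynomial growth. If the
$O_a$ lie in $\cP$, its lattice version is $g_V=\Psi(\bar O_1,\dots,\bar O_m)$.

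We use the notions of convergence of \cite{ks}. Lattice functions converge
\emph{strongly} to a function of $W$ if they and the limit can be approximated
arbitrarily well in $L^2$, as $V\to\infty$, by $g_V$ and $g$ for a common $g$. A
bounded sequence $w_V$ converges \emph{weakly} to $w$ if
$\E\,w_Vk_V\to\E\,wk$ whenever $k_V\to k$ strongly. By a diagonal argument every
bounded sequence has a weakly convergent subsequence. We write $\|\cdot\|$ for
both the $L^2$ and the $\cH$ norm.

\subsection{Operators}

Let $\partial_i=\partial/\partial\pi_i$. The adjoints in equilibrium are
$\partial_i^*=\pi_i-\partial_i$ and $e_i^*=(e_iS)-e_i$. Define
\[
 A_+=\sum_i\partial_i^*e_i,\quad A_-=\sum_ie_i^*\partial_i,\quad
 N=\sum_i\partial_i^*\partial_i,\quad \Delta=\sum_ie_i^*e_i,\quad
 \cN=1+N+\Delta .
\]
Then $A=A_+-A_-$ generates the exact Hamiltonian flow, and $N$ counts the Hermite
degree in the momenta. Let $\Pi$ be the average over the momenta. All these
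operators preserve $\cP$, commute with translations, and have adjoints with the
same properties. They therefore act in $\cH$. ``Even'' and ``odd'' will refer
to~$F$. Put
\[
 m(g)=\|(1-\Pi)g\|+\|\Delta^{1/2}(1+\Delta)^{-1/2}\Pi g\|,\qquad
 J_\varepsilon=(1+\varepsilon N)^{-1}(1+\varepsilon\Delta)^{-1}.
\]

\begin{lemma}\label{lem:op}
\begin{enumerate}
\item On $\cP$ the operators $\Delta$ and $\cN$ are essentially self-adjoint and
 $A$ is essentially skew-adjoint. We have
 $\|\cN^{1/2}e^{tA}y\|\le e^{C|t|}\|\cN^{1/2}y\|$, and $\cP$ is dense in
 $\dom A\cap\dom N^{1/2}$ for the joint graph norm.
\item For $g\in\dom A$ we have $m(g)\lesssim\|(1-\Pi)g\|+\|Ag\|$. The vector
 $y=(1+\Delta)^{-1}\Pi g$ is a limit of elements of $\cP_0$ in the graph norm of
 $A^2$. It satisfies $NAy=Ay$ and
 $\|\Pi g-y\|+\|Ay\|+\|A^2y\|\lesssim m(g)$.
\item For $g\in\dom A$ and $0<\varepsilon\le1$, the vector
 $e=[A,J_\varepsilon]g$ satisfies
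 \[
  \|e\|+\varepsilon^{-1/2}\|(N+1)^{-1/2}e\|\lesssim m(g)\lesssim\|g\| .
 \]
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We shall also use a simple observation. If
$\Pi O=0$, and in particular if $O$ is odd, then translates of $O$ with disjoint
supports are uncorrelated. Hence $\|O\|$ is bounded independently of $c_0$ and
$\xi$. The same is then true of $\|AO\|$ for any fixed $O\in\cP$, because for
odd $O$ we have $\|AO\|^2\le\|O\|\|A^2O\|$. It is also true of
$(O,(N+\Delta)O)$, which is the expectation of a local polynomial.

\subsection{The Shadow Hamiltonian}

Let $A_0=\sum_i\pi_ie_i$ and choose $Q\in\cP$ even with
\begin{equation}\label{eq:Q}
 \sum_xQ_x=\tfrac1{12}A_0^2S-\tfrac1{24}\sum_i(e_iS)^2
 =\tfrac1{24}\bigl(A_0^2S+A^2S\bigr).
\end{equation}
Taylor expansion gives the familiar formula \cite{ksc}
\begin{equation}\label{eq:shadow}
 \delta H_1=-h^3\sum_x(AQ)_x+O(h^4).
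\end{equation}

\begin{lemma}\label{lem:Q}
We have $\|\cN^{1/2}A^jQ\|\lesssim1$ for $j=1,2,3$, and
$\|(1-e^{tA})Q\|\lesssim\min(|t|,1)$. The spectral measure of $Q$ for $-iA$ gives
mass at least $c$ to the set $c\le|\omega|\le1/c$.
\end{lemma}

\begin{proof}
The first bound, and hence the bound by $|t|$, follow from the observation
above. In general $\|(1-e^{tA})Q\|\le2\chi_Q^{1/2}$. For an action of Wilson type
$\Pi A_0^2S=-k_0S$, so
\[
 24\sum_xQ_x+k_0H=(1-\Pi)A_0^2S+A^2S+\tfrac12k_0\sum_i\pi_i^2 .
\]
The densities on the right have bounded norm, and the density of $H$ is
annihilated by $A$ in $\cH$. This gives the bound by a constant.

The component of $A^2\sum_xQ_x$ along the fourth Hermite polynomial in $\pi_i$
has coefficient $e_i^4S/12$. Since $e_i$ is skew for Haar measure and $S$ is not
constant, this does not vanish identically for some $i$. The law of any fixed
finite set of variables has a density bounded below, uniformly for $\beta\in I$.
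So $\|A^2Q\|\gtrsim1$. The spectral measure thus has its fourth moment bounded
below and its second and sixth moments bounded above, which gives the last
claim.
\end{proof}

\section{Leapfrog Evolution}
\label{sec:leapfrog}

Put $q=\ell^2Q$. We define a flow $\Phi_t$ on functions of $W$, its generator
$\cA$, and an energy error by
\begin{align*}
 W(O)\circ\Phi_t&=W(e^{tA}O)+\bigl(q,(e^{tA}-1)O\bigr),&
 \cA W(O)&=W(AO)+(q,AO),\\
 \delta H(t)&=W(q_t)+\tfrac12\|q_t\|^2,& q_t&=(1-e^{tA})q .
\end{align*}
The generator acts on cylinder functions by the chain rule, and it reverses
parity. The Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
 \E\bigl[e^{-\delta H(t)}\,g\circ\Phi_t\bigr]=\E g .
\end{equation}

\begin{lemma}\label{lem:dyn}
Let $h=\ell V^{-1/4}$, let $g$ be a cylinder function with $O_a\in\cP$, and put
$k_V=(g_V-g_V\circ U^{-1})/h$. For bounded $jh$, the variables
\[
 g_V\circ U^j,\qquad k_V\circ U^j,\qquad \delta H_j
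\]
are bounded in every $L^p$ as $V\to\infty$. If $jh\to t$ they converge strongly
to $g\circ\Phi_t$, $(\cA g)\circ\Phi_t$ and $\delta H(t)$. If $j\ge1$ and
$jh\to0$, then $\delta H_j/jh\to-W(Aq)$ strongly.
\end{lemma}

\begin{proof}
In this proof constants may depend on everything except $V$.

Let $d_j$ be the $L^p$ norm of the distance at one site between the leapfrog and
exact trajectories at time $jh$. The force is local, bounded and Lipschitz, the
metric is bi-invariant, and the exact flow preserves equilibrium. By translation
invariance $d_{j+1}\le(1+Ch)d_j+Ch^3$, so $d_j\le Ch^2$. The values of $\bar O$
on the two trajectories therefore differ by at most $CV^{1/2}h^2\le C$ in $L^p$.
Hence $\bar O\circ U^j$ is bounded in every $L^p$ for each $O\in\cP$.

The Taylor coefficients in $h$ of $O\circ U$ lie in $\cP$, and the remainders are
bounded by polynomials in nearby momenta. At fixed $V$, expand the identities
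\[
 \E\,e^{-\delta H_1}=1,\qquad \E[O\circ U]=\E\bigl[O\,e^{H-H\circ U^{-1}}\bigr]
\]
in $h$ using \eqref{eq:shadow}. The coefficients of $\delta H_1$ have mean zero
through order $h^5$. Those of $O\circ U-O$ have mean zero through order $h^2$,
and the mean at order $h^3$ tends to $(Q,AO)$. Thus
\begin{equation}\label{eq:onestep}
 \bar O\circ U-\bar O=h\bigl\{\overline{AO}+(q,AO)+o(1)\bigr\},\qquad
 \delta H_1=-h\bigl\{\overline{Aq}+o(1)\bigr\}
\end{equation}
in every $L^p$. By the preceding paragraph this remains true after composition
with $U^j$. The stated $L^p$ bounds follow. Moreover the event
$E_K=\{\max_{i\le j}|\delta H_i|\le K\}$ has probability at least $1-C/K$. Since
$U$ preserves volume,
$\E[1_{E_K}|k\circ U^i|]\le e^K\E|k|$ for any function $k$ and any $i\le j$.

As $\cP$ is a core for $A$, for any $\epsilon>0$ there is a piecewise linear
path $O(t')\in\cP$ with $O(t)=O$ and
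\[
 \sup_{t'}\|O(t')-e^{(t-t')A}O\|
 +\int_0^t\|(\partial_{t'}+A)O(t')\|\,dt'<\epsilon .
\]
Sum the increments of $\overline{O(ih)}\circ U^i$ using \eqref{eq:onestep}. On
$E_K$ we obtain
\[
 \bar O\circ U^j=\overline{O(0)}+\bigl(q,(e^{tA}-1)O\bigr)+\text{error},
\]
where the $L^1$ norm of the error is at most $Ce^K\epsilon+o(1)$. Let
$\epsilon\to0$ and then $K\to\infty$. This gives approximation in probability,
and the moment bounds make it strong convergence. The other claims follow from
\eqref{eq:onestep} by the chain rule and by summation.
\end{proof}

By Lemma~\ref{lem:Q}, the mean of $\frac12\|q_t\|^2$ over exponentially
distributed $t$ of mean $\tau$ is of order $(\ell^2\tau_-)^2$, as asserted after
\eqref{eq:tuning}.

\section{Autocorrelation Functions}
\label{sec:auto}

\subsection{Finite Volume Inequalities}

We use the resolvent method \cite{klo}. In this subsection the parameters are
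arbitrary, except that $z\ge1/e$, and expectations include the average over $n$.

The involution $\iota:(\phi,\pi,n)\mapsto(FU^n(\phi,\pi),n)$ preserves the
measure $\E[\alpha\,\cdot\,]$. Let $\cM$ be the Metropolis kernel for $\iota$.
The GHMC transition operator is $P=\cM FR$, where $R=(\cos\vartheta)^N$. Put
\[
 f=\bar\Omega/\|\bar\Omega\|,\qquad G=(1-zP)^{-1}f,\qquad Y=FRG,\qquad
 D=\cM Y-Y,
\]
and $\nu=Y\circ\iota-\cM Y$. Since
$\sigma^2=2\E fG-1=\|G\|^2-z^2\|\cM Y\|^2$, we have
\[
 \sigma^2=(1-z^2)\|G\|^2+z^2\E\bigl[G(1-R^2)G\bigr]
 +z^2\E\bigl[\alpha\nu^2+(1-\alpha)D^2\bigr].
\]
Each term is non-negative. In particular $\|(1-zR)^{1/2}G\|\lesssim\sigma$.

The identity $D+D\circ\iota=-\nu-\nu\circ\iota$ gives
$\E[\alpha(D+D\circ\iota)^2]\lesssim\sigma^2$. Using the symmetry under $\iota$,
we find for any function $k$ of $(\phi,\pi,n)$ that
\begin{equation}\label{eq:F1}
 \bigl|\E[\alpha D(k+k\circ\iota)]\bigr|+\bigl|\E[(1-\alpha)Dk]\bigr|
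 \lesssim\sigma\|k\|,\qquad
 \E\bigl[(1-e^{-|\delta H_n|})D^2\bigr]\lesssim\sigma^2 .
\end{equation}
For the last bound, write
$1-e^{-|\delta H_n|}=(1-\alpha)+\alpha(1-\alpha\circ\iota)$ and replace $D$ by
$-D\circ\iota$ in the second term.

Next, $f+zD=(1-zFR)G$. The even and odd parts of this equation give
\begin{equation}\label{eq:F2}
 \|D_{\rm even}\|+\|(1-zR)^{1/2}D\|\lesssim\sigma+1 .
\end{equation}
Let $g$ be even and put $\delta g=g\circ U^n-g$. Then
$\E Dg=-\frac12\E[\alpha(D+\nu)\,\delta g]$. Pairing the same equation with $g$
therefore gives
\begin{equation}\label{eq:F3}
 \bigl|\E fg-\tfrac z2\E[\alpha D\,\delta g]\bigr|
 \lesssim\sigma\bigl(\|(1-zR)^{1/2}g\|+\|\alpha^{1/2}\delta g\|\bigr).
\end{equation}

\subsection{The Limiting Current}

Fix a tuning. The run covers an MD time $T=\ell B$, and $z=e^{-\tb/T}$. Assume
that $T>\tau_+$. Any sequence of volumes has a subsequence along which the limits
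\[
 \cost=\lim\cost_{\rm GHMC}(B),\qquad
 \gamma=\lim\frac{1-\cos\vartheta}{\tb}\in[0,\infty]
\]
exist. Here $\cost$ is finite because $v\le1$, and $\tau\le1/\gamma$. Put
\[
 \Sigma^2=\ell\cost+\tau_+=\lim\tb\sigma^2+\tau_+,\qquad
 \lambda=\ell^2/\tau_+ .
\]
The number $\lambda$ measures the rejection rate per unit MD time, and
$\lambda\tau\le M$. By \eqref{eq:F2}, $w_V=z\tb D/2$ satisfies
$\limsup\|w_V\|^2\lesssim T\Sigma^2$. We may therefore assume that it has a weak
limit $w$. In the limit we write $f=\Omega/\chi_\Omega^{1/2}\in\cH$.

For a cylinder function $g$, let $\rho(g)$ be the smallest of those of the
following quantities that apply:
\begin{itemize}
\item $\gamma^{1/2}\bigl(\E\|N^{1/2}\sum_a\partial_a\Psi\,O_a\|^2\bigr)^{1/2}$,
 if $\gamma<\infty$ and all $O_a\in\dom N^{1/2}$;
\item $\tau^{-1/2}\|g\|$ if $\tau>0$, improved to $\tau^{-1/2}\|(1-\Pi)O\|$ when
 $g=W(O)$;
\item $0$, if $\gamma=0$, or if $g=W(O)$ and $O$ is a limit of elements of
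 $\cP_0$ in the graph norm of $A$.
\end{itemize}
We also define
\[
 \|k\|_*^2=\|k\|^2+\int_{\mathbb R}(1+|t|)e^{-|t|}\|k\circ\Phi_{\tau t}\|^2dt .
\]
By Lemma~\ref{lem:Q}, $\Phi_{\tau t}$ shifts the mean of $W(O)$ by at most
$C(1+|t|)\|O\|$. Hence $\|W(O)\|_*\lesssim\|O\|$, and likewise for products of
a bounded number of Gaussian variables. Finally, define the normalised energy
error
\[
 X=\frac1{\lambda\tau}\int_0^1\delta H(\tau t)\,dt\quad(\tau>0),\qquad
 X=-\tfrac12W(AQ)\quad(\tau=0).
\]

\begin{lemma}\label{lem:w}
\begin{enumerate}
\item For cylinder functions with $O_a\in\dom A$,
 \[
  \bigl|\E[W(f)g]-\E[w\,\cA g]\bigr|\lesssim
  \Sigma\bigl(T^{-1/2}\|g\|+\rho(g)+\tau^{1/2}\|\cA g\|_*\bigr).
 \]
\item If $\gamma>0$ and $r\in\cH$ is odd, then
 \[
  |\E[wW(r)]|\lesssim
  \Sigma\bigl(\tau^{1/2}\|r\|+\gamma^{-1/2}\|N^{-1/2}r\|\bigr).
 \]
\item There is a random variable $\Theta\ge1$ with $\|\Theta\|_p\lesssim_p1$ for
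 all $p<\infty$ such that, for all $k\in L^2$,
 \[
  |\E[wk]|^2\lesssim\Sigma^2\,
  \E\frac{k^2}{\lambda|X|^{10/9}/\Theta+1/T}.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:op}(i) it suffices to take $O_a\in\cP$. The inequalities
$1-R\le(1-\cos\vartheta)N$ and $1-R\le1-\Pi$ give
\[
 \limsup\tb^{-1}\E[g_V(1-R)g_V]\le\rho(g)^2 .
\]
The left side does not increase if we replace $g$ by its even or odd part, and
$\|\cdot\|_*$ is invariant under $F$. We may therefore treat the two parts
separately. If $g$ is odd, then $\E[W(f)g]=0$ and $\cA g$ is even, so
\eqref{eq:F2} gives the claim.

Let $g$ be even and apply \eqref{eq:F3} to $g_V$. For each $n$ we have
$\|\alpha^{1/2}\delta g_V\|\le C_gnh$, with $C_g$ independent of $V$. This follows
from Lemma~\ref{lem:dyn} when $nh\le1$, and from the symmetry under $\iota$
otherwise. Hence the terms with $n>n_0=\lceil K\bar n\rceil$ contribute an
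amount that tends to zero as $K\to\infty$, uniformly in $V$. We discard them.

On $n\le n_0$, Lemma~\ref{lem:dyn} gives
$\limsup\|\delta g_V\|/\tb\lesssim\|\cA g\|_*$. By \eqref{eq:F1} we may then
replace $\alpha$ by $1$, with an error $\lesssim\Sigma\tau^{1/2}\|\cA g\|_*$.
Now $\delta g_V=h\sum_{j=1}^nk_V\circ U^j$, and the geometric law satisfies
$\Pr(n\ge j)=\bar n\Pr(n=j)$. Therefore
\[
 \tfrac z2\E[1_{n\le n_0}D\,\delta g_V]=\E[w_V\,\omega_n\,k_V\circ U^n],
 \qquad\omega_j=\Pr(n\le n_0\mid n\ge j).
\]
Since $k_V\circ U^n=(k_V\circ F)\circ\iota$, the inequality \eqref{eq:F1} lets
us replace it by $-k_V\circ F$. The bound on $D_{\rm even}$ lets us replace this
in turn by $k_V$. Both errors are $\lesssim\Sigma\tau^{1/2}\|\cA g\|_*$. What
remains is $\E[\omega_n]\,\E[w_Vk_V]$, which tends to $\E[w\,\cA g]$ as
$V\to\infty$ and then $K\to\infty$.

(ii) Use \eqref{eq:F2} and the bound
$(1-R)^{-1}\le1+[(1-\cos\vartheta)N]^{-1}$, valid on odd functions.

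(iii) Let $p_V$ be the average over $n$ of $(1-e^{-|\delta H_n|})/\tb$. By
\eqref{eq:F1}, $\limsup\E[w_V^2(p_V+1/T)]\lesssim\Sigma^2$. By the
Cauchy--Schwarz inequality it suffices to bound $p_V$ below by non-negative
variables that converge strongly to a limit $\gtrsim\lambda|X|^{10/9}/\Theta$.

If $\tau>0$, keep the terms with $n\le\bar n$ and put
$y_t=|\delta H(\tau t)|/\lambda\tau$. By Lemma~\ref{lem:dyn} and
$\lambda\tau\le M$, the limit is $\gtrsim\lambda\int_0^1\min(y_t,1)\,dt$. Since
$y\le\min(y,1)^{9/10}(1+y)$, H\"older's inequality gives
\[
 |X|^{10/9}\le\Theta\int_0^1\min(y_t,1)\,dt,\qquad
 \Theta=\Bigl(\int_0^1(1+y_t)^{10}dt\Bigr)^{1/9}.
\]
The moments of $\Theta$ are bounded by Lemma~\ref{lem:Q}. If $\tau=0$, keep the
terms with $\bar n/2\le n\le2\bar n$. These give a limit
$\gtrsim\lambda\min(|X|,1)$, and we take $\Theta=(1+|X|)^{10/9}$.
\end{proof}

\subsection{Rejections Act as Friction}

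If rejections occurred independently at rate $\lambda$, we would have
$\|w\|\lesssim\Sigma\lambda^{-1/2}$. Lemma~\ref{lem:w}(iii) is weaker, because it
gives no such control near $X=0$. We now use the fact that trajectories cross
this surface quickly.

Put $\varepsilon=\min(\gamma,1)$ if $\tau<1$, and $\varepsilon=0$ if $\tau\ge1$.
Let
\[
 [r]=\|r\|+\|Ar\|+\varepsilon^{1/2}\|N^{1/2}r\|,
\]
where the last term is omitted if $\varepsilon=0$.

\begin{lemma}\label{lem:flip}
For odd $r$ we have $|\E[wW(r)]|\lesssim\Sigma(\lambda+\gamma)^{-1/2}[r]$.
\end{lemma}

\begin{proof}
If $\gamma\ge\lambda$ this follows from Lemma~\ref{lem:w}(ii). So let
$\gamma<\lambda$, and put
\[
 \Lambda=\max(1,\ell^2)\ge\lambda,\qquad X'=\cA X/\Lambda,\qquad
 X''=\cA X'/\Lambda .
\]

\emph{The pair $(X,X')$ is non-degenerate.} We have $X=W(x)+\E X$ with
$|\E X|\lesssim1$. For $\tau\le1$,
\begin{equation}\label{eq:x}
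 x=-\int_0^1(1-t)e^{\tau tA}AQ\,dt .
\end{equation}
For any $\tau>0$, the vector $x$ is obtained from $Q$ by the spectral multiplier
$[1-(e^{i\omega\tau}-1)/i\omega\tau]/\tau_-$, whose modulus is
$\asymp\min(1,|\omega|\tau)/\tau_-$. Lemma~\ref{lem:Q} thus gives
\[
 \|x\|\asymp\|Ax\|\asymp1,\qquad\|A^2x\|\lesssim1 .
\]
So $X$, $X'$ and $X''$ are Gaussian with bounded second moments. For $\tau<1$,
Lemma~\ref{lem:op}(i) also gives $\|N^{1/2}x\|+\|N^{1/2}Ax\|\lesssim1$.

We claim that $\E X'^2\gtrsim1$. If $\ell$ is bounded, the variance of $X'$
suffices. If $\ell$ is large, then $\tau\le M/\ell^2$ is small, and \eqref{eq:x}
gives $\E X'=(Q,Ax)\ge\frac12\|AQ\|^2-C\tau\gtrsim1$.

Since $(x,Ax)=0$, the variables $X$ and $X'$ are independent. Hence
$\Pr(X'^2+|X|<\delta)\lesssim\delta^{3/2}$, and
\begin{equation}\label{eq:ball}
 \E\,(X'^2+|X|)^{-4/3}\lesssim1 .
\end{equation}

\emph{A corrector.} For $\delta>0$ put
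\[
 \zeta=(X^2+\delta^2)^{1/2},\qquad Z=X'^2+\zeta,\qquad
 \kappa=\frac{XX'}Z,\qquad g=\frac{\kappa\,W(r)}\Lambda .
\]
Differentiation gives
\[
 1-\frac{\cA\kappa}\Lambda=\frac{\zeta-XX''}Z
 +\frac{X'^2}{Z}\,\frac{2XX''+X^2/\zeta}Z ,
\]
whose modulus is at most $(2+3|X''|)\zeta/Z$. Also $|\kappa|\le|X'|\zeta/Z$.
Therefore
\[
 |W(r)-\cA g|\le\frac\zeta Z\,\Xi,\qquad
 \Xi=(2+3|X''|)\,|W(r)|+|X'|\,\frac{|\cA W(r)|}\Lambda .
\]
Every $L^p$ norm of $\Xi$ is $\lesssim_p[r]$, and $\|\Xi\|_*\lesssim[r]$.

Apply Lemma~\ref{lem:w}(iii) to $W(r)-\cA g$ and let $\delta\to0$. The term $1/T$
justifies dominated convergence. In the limit
$(\zeta/Z)^2|X|^{-10/9}\le(X'^2+|X|)^{-10/9}$, so \eqref{eq:ball} and H\"older's
inequality give
\[
 \limsup_{\delta\to0}\bigl|\E[w(W(r)-\cA g)]\bigr|
 \lesssim\Sigma\lambda^{-1/2}[r].
\]

It remains to bound $\E[w\,\cA g]$ by Lemma~\ref{lem:w}(i), uniformly in
$\delta$. We have $\Sigma,T\ge1$ and
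\[
 \|g\|\lesssim\|r\|/\Lambda\le\lambda^{-1/2}\|r\|,\qquad
 \tau^{1/2}\|\cA g\|_*\lesssim\lambda^{-1/2}[r].
\]
If $\varepsilon=0$ then $\rho(g)\le\|g\|$. Otherwise we use
$|\partial\kappa/\partial X|\le2Z^{-1/2}$, $|\partial\kappa/\partial X'|\le3$ and
\eqref{eq:ball} to obtain
\[
 \rho(g)^2\lesssim\gamma\Lambda^{-2}\bigl(\|r\|^2+\|N^{1/2}r\|^2\bigr)
 \lesssim[r]^2/\lambda,
\]
because $\gamma/\Lambda\le\varepsilon$.
\end{proof}

\section{Comparison of Costs}
\label{sec:costs}

\subsection{A Lower Bound for GHMC}

\begin{lemma}\label{lem:key}
Let $B>\tau_*$ and let $g\in\dom A^2$ be even. Put $a=\|(1-\Pi)g\|$ and
$b=\|Ag\|+\|A^2g\|$. Then
\[
 (f,g)^2\lesssim(\cost+\tau_*)\,\mathcal E(g),\qquad
 \mathcal E(g)=\frac{\|g\|^2}B+\frac{a^2}{\tau_*}+\tau_*b^2 .
\]
\end{lemma}

\begin{proof}
Since $\ell\tau_*\ge\tau_+$, we have $T>\tau_+$ and
$\Sigma^2\le\ell(\cost+\tau_*)$. Write $m=m(g)$. Lemma~\ref{lem:op}(ii) gives
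$m^2\lesssim a^2+b^2\le\tau_*\mathcal E(g)$.

For even $g'$ we have $(q,Ag')=0$, so Lemma~\ref{lem:w}(i) reads
\[
 (f,g')^2\lesssim\Sigma^2\Bigl(\frac{\|g'\|^2}{\ell B}+\mathcal R\Bigr),
 \qquad
 \mathcal R=\frac{|\E[wW(Ag')]|^2}{\Sigma^2}+\rho(W(g'))^2+\tau\|Ag'\|^2 .
\]
It suffices to find an even $g'$ with
\[
 \|g'\|\le\|g\|,\qquad\|\Pi(g-g')\|\lesssim m,\qquad
 \ell\mathcal R\lesssim\mathcal E(g).
\]
We use $\tau\lesssim1/(\lambda+\gamma)$ throughout.

\emph{Long trajectories: $\tau\ge1$.} Take $g'=g$. Lemma~\ref{lem:flip} gives
$\mathcal R\lesssim a^2/\tau+\tau b^2/\ell^2$. Here $\ell^2\le M$, so
$\tau/\ell\asymp\tau_*$, as required.

\emph{Short trajectories with $\ell\le1$ and $\gamma\le1$.} Now
$\lambda=\ell^2$, $\tau_*=1/\ell$ and $\varepsilon=\gamma$. Take $g'=J_\gamma g$,
with $J_0=1$. Then $\|\Pi(g-g')\|\le m$ and $\rho(W(g'))\le a$. Write
$Ag'=r+e$, where $r=J_\gamma Ag$ and $e=[A,J_\gamma]g$.

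Lemma~\ref{lem:op}(iii), applied to $Ag$, gives $[r]\lesssim b$. Hence
$|\E[wW(r)]|\lesssim\Sigma b/\ell$ by Lemma~\ref{lem:flip}. Applied to $g$ and
combined with Lemma~\ref{lem:w}(ii), it gives $\|e\|\lesssim m$ and
$|\E[wW(e)]|\lesssim\Sigma m$. Thus $\mathcal R\lesssim a^2+b^2/\ell^2$, as
required.

\emph{Short trajectories with $\ell>1$ or $\gamma>1$.} Take
$g'=(1+\Delta)^{-1}\Pi g$. By Lemma~\ref{lem:op}(ii), $\rho(W(g'))=0$ and
$[Ag']\lesssim m$. Lemma~\ref{lem:flip} gives
\[
 \ell\mathcal R\lesssim\frac{\ell m^2}{\ell^2+\gamma}\le\frac{m^2}{\tau_*}
 \lesssim\mathcal E(g).\qedhere
\]
\end{proof}

\subsection{An Upper Bound for HMC}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B\le\tau_*$, the trivial bound $v\le1$ gives
$\limsup\cost_{\rm HMC}\lesssim\tau_*$. So let $B>\tau_*$. We apply
Lemma~\ref{lem:key} along a subsequence that attains
$\cost=\liminf\cost_{\rm GHMC}(B)$. Its conclusion concerns only $\cH$, so we may
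now pass to a different subsequence that attains $\limsup\cost_{\rm HMC}(B)$.
From here on $z$, $\alpha$, $\cM$ and $\Phi_t$ refer to HMC, for which $q=Q$.

On functions of $\phi$, HMC has the self-adjoint transition operator
$\Pi\cM\Pi$. Put $u_V=(1-z\Pi\cM\Pi)^{-1}f$. Then
\[
 \tfrac12(\sigma^2+1)=\E fu_V=(1-z)\|u_V\|^2
 +\tfrac z2\E\bigl[\alpha(u_V\circ\iota-u_V)^2\bigr].
\]
We may assume that $u_V$ has a weak limit $u$. Put $y=\E[uW(f)]$, so that
$\lim\cost_{\rm HMC}\le2\tau_*y$.

Let $k$ be a bounded cylinder function that depends continuously on $t=nh$ and
has compact support in $t$. The identity
\[
 \E[\alpha(u_V\circ\iota-u_V)k_V]=\E[u_V\,\alpha(k_V\circ\iota-k_V)]
\]
passes to the limit by Lemma~\ref{lem:dyn}. Taking the supremum over $k$ shows
that the Dirichlet form is lower semicontinuous. Hence
\begin{equation}\label{eq:dir}
 \frac{\tau_*}B\|u\|^2+\int_0^\infty\frac{dt}{\tau_*}\,e^{-t/\tau_*}\,
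 \mathcal D_t\lesssim y,\qquad
 \mathcal D_t=\E\bigl[\alpha_t(u\circ\Phi_t-u)^2\bigr],
\end{equation}
where $\alpha_t=\min(1,e^{-\delta H(t)})$.

Next we show that $u$ is a function of the variables $W(\Pi O)$ alone. If
$\Pi O=0$, the central limit theorem with two copies of the momenta shows that
the variance of $\E[e^{i\bar O}\mid\phi]$ tends to zero. Since $u_V$ depends only
on $\phi$, for every $O\in\cP$ we obtain
\[
 \E\bigl[ue^{iW(O)}\bigr]=e^{-\|(1-\Pi)O\|^2/2}\,\E\bigl[ue^{iW(\Pi O)}\bigr],
\]
which proves the assertion. Define $\hat u\in\Pi\cH$ by $(\hat u,O)=\E[uW(O)]$.

We can now remove the acceptance probability from \eqref{eq:dir}. For $r\in\cH$
with $\Pi r=0$, consider
\[
 k=e^{-\delta H(t)}\bigl(W(r)+(q_t,r)\bigr)
 =e^{-\delta H(t)}\,W(e^{-tA}r)\circ\Phi_t .
\]
Under the weight $e^{-\delta H(t)}$, the variable $W(r)+(q_t,r)$ is centred and
independent of $u$. So $\E[uk]=0$. By \eqref{eq:CM},
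$\E[(u\circ\Phi_t)k]=(e^{tA}\hat u,r)$. Finally
$\E[k^2/\alpha_t]\lesssim\|r\|^2$, because $\|q_t\|\lesssim1$ for all $t$. The
Cauchy--Schwarz inequality gives
\[
 \|(1-\Pi)e^{tA}\hat u\|^2\lesssim\mathcal D_t .
\]

The odd part of $e^{tA}\hat u$ is $\frac12(e^{tA}-e^{-tA})\hat u$, and odd
vectors are annihilated by $\Pi$. If $\mu$ is the spectral measure of $\hat u$,
it follows that $\int\sin^2\omega t\,d\mu\lesssim\mathcal D_t$. Put
$g=(1-\tau_*^2A^2)^{-1}\hat u$, which is even. Averaging over $t$ and using
\eqref{eq:dir}, we find
\[
 \|\hat u-g\|^2+\tau_*^2\|Ag\|^2
 =\int\frac{\tau_*^2\omega^2}{1+\tau_*^2\omega^2}\,d\mu\lesssim y .
\]
Also $\|g\|\le\|u\|$, $\|(1-\Pi)g\|\le\|\hat u-g\|$ and
$\|A^2g\|=\|\hat u-g\|/\tau_*^2$. Thus $\mathcal E(g)\lesssim y/\tau_*$, and
Lemma~\ref{lem:key} gives
\[
 y^2=(f,\hat u)^2\le2(f,g)^2+2\|\hat u-g\|^2
 \lesssim(\cost+\tau_*)\,\frac y{\tau_*}.
\]
Hence $\tau_*y\lesssim\cost+\tau_*$.
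\end{proof}

The result is consistent with the free field formulae of \cite{kp}. There the
optimal L2MC tuning has $\ell\asymp\xi^{-1/2}$, for which our rule gives
$\tau_*\asymp\xi^{1/2}$. HMC with this trajectory length costs
$\xi^2/\tau_*\asymp\xi^{3/2}$, which is the cost of L2MC.

\subsection{Critical Slowing Down}

\begin{proof}[Proof of Theorem~\ref{thm:csd}]
Here constants may depend on $\Omega$, and we write $\chi=\chi_\Omega$. The
observation after Lemma~\ref{lem:op} gives $\|Af\|^2+\|A^2f\|^2\lesssim1/\chi$.

The number $v$ is the average of $(1-z)^2/[(1-z)^2+z|1-e^{i\omega}|^2]$ over the
spectral measure of the sequence $f(\phi_j)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 v\ge\frac{(1-z)^2}{(1-z)^2+z\,\E[\alpha(\delta f)^2]}.
\end{equation}
As in the proof of Lemma~\ref{lem:w}(i),
$\limsup\E[\alpha(\delta f)^2]/\tb^2\lesssim1/\chi$. Also
$(1-z)^2/z\ge\tb^2/T^2$. So $\liminf v\gtrsim1$ if $T\le\chi^{1/2}$.

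Suppose instead that $T>\chi^{1/2}\ge\tau_+/c_\Omega$, where $c_\Omega\le1$. Pass
to a subsequence along which $v$ tends to its lower limit $v_0$. Then
$\Sigma^2\lesssim Tv_0+\tau_+$. Apply Lemma~\ref{lem:w}(i) to $W(f)$ and
Lemma~\ref{lem:flip} to $Af$. This gives
\[
 1\lesssim\Sigma^2\Bigl(\frac1T+\frac1{\lambda\chi}\Bigr)
 \lesssim\Bigl(v_0+\frac{\tau_+}T\Bigr)\Bigl(1+\frac{B^2\tau_+}{T\chi}\Bigr)
 \le2(v_0+c_\Omega).
\]
It remains to choose $c_\Omega$ small enough.
\end{proof}

\subsection{Other Step Sizes for L2MC}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Put $\ell=hV^{1/4}$, which now varies with $V$. Until the last step, constants
may depend on everything except $V$. We have $1-z\asymp V^{-1/4}$ and
$h^3V^{1/2}\lesssim1$. The Taylor expansions leading to \eqref{eq:onestep} show
that $\delta f/h$ is bounded in every $L^p$. If $\ell\to0$, then
\eqref{eq:jensen} gives $v\to1$.

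Let $\ell\to\infty$, and put $X_V=\delta H_1/h^3V^{1/2}$. Expanding $\delta H_1$
through order $h^8$ gives $X_V=\tilde X+O(V^{-1/2})$ in $L^2$. Here $\tilde X$ is
$\overline{O_h}$ plus a constant, and $O_h\to-AQ$ in a fixed finite dimensional
subspace of $\cP$.

Let $\psi$ be the identity function truncated at $\pm2\delta$. Gaussian
integration by parts gives
\[
 \E\bigl[1_{|\tilde X|<2\delta}\,|\nabla_\pi\tilde X|^2\bigr]
 =\E[\psi(\tilde X)\,N\tilde X]\lesssim\delta .
\]
The variable $|\nabla_\pi\tilde X|^2$ is a volume average, with mean bounded
below and variance $O(1/V)$. Hence $\Pr(|X_V|<\delta)\lesssim\delta$ for
$\delta\ge\ell^{-3}\gtrsim V^{-1/4}$. H\"older's inequality with exponents $5$
and $5/4$ now yields
\[
 \E\frac{(\delta f)^2}{1-e^{-|\delta H_1|}+1-z}
 \lesssim\frac{V^{-1/4}}\ell\,
 \E\frac{(\delta f/h)^2}{\min(|X_V|,1)+\ell^{-3}}
 \lesssim\frac{V^{-1/4}}{\ell^{2/5}}=o(1-z).
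\]
Take $g=f$ in \eqref{eq:F3}, and use \eqref{eq:F1}, \eqref{eq:F2} and
$h^2=o(1-z)$. We obtain $1\le(C+o(1))(\sigma+1)(1-z)^{1/2}$ with an absolute
constant $C$. Therefore $\liminf v\ge c$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

In the setting of Theorem~\ref{thm:main}, partial momentum refreshment cannot
improve the dependence of the cost on the correlation length, once the cost of a
single trajectory is counted. This holds whatever the true dynamical critical
exponent may be. The main algorithmic conclusion of \cite{kp} thus needs neither
a free field nor independent Metropolis tests.

The result has limits. The constant $C$ need not be close to one, so useful gains
by a fixed factor are not excluded. We let $V\to\infty$ before $B\to\infty$, and
so say nothing about effects that take much longer than $V^{1/4}$ steps, or about
lattices with $L$ comparable to $\xi$. We have not treated pseudofermions,
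non-compact fields, or trajectories of fixed length with more than one step.
Finally, we have not determined the exponent of optimally tuned HMC itself.

\appendix
\section{Proof of Lemma~\ref{lem:op}}

\subsection{Basic Estimates}

We derive the inequalities of this subsection at finite volume. Applied to
$\bar O$, they pass to $\cP\subset\cH$.

The operators $N$ and $\Delta$ commute, and $[N,A_\pm]=\pm A_\pm$. The Casimir
$\sum_je_j^2$ commutes with $e_i$. Antisymmetry of the structure constants then
gives $[e_i,\Delta]=\sum_j(e_je_iS)e_j$. Thus
\[
 [A,N]=-(A_++A_-),\qquad[A,\Delta]=K_++K_-,
\]
where $K_+=\sum_{i,j}\partial_i^*(e_je_iS)e_j$ and $K_-=K_+^*$.

The matrix $(e_je_iS)$ has bounded operator norm. For functions $y_i$ of Hermite
degree $n$ we have $\|\sum_i\partial_i^*y_i\|^2\le(n+1)\sum_i\|y_i\|^2$. Hence
\begin{equation}\label{eq:plus}
 \|A_+y\|+\|K_+y\|\lesssim\|(N+1)^{1/2}\Delta^{1/2}y\| .
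\end{equation}
Next, $[e_i,e_j^*]=(e_ie_jS)-[e_i,e_j]$, so
\[
 \|A_-y\|^2=\sum_{i,j}\E[(e_j\partial_iy)(e_i\partial_jy)]
 +\sum_{i,j}\E\bigl[\partial_iy\,\bigl((e_ie_jS)-[e_i,e_j]\bigr)\partial_jy\bigr].
\]
The commutator $[e_i,e_j]$ vanishes unless $i$ and $j$ belong to the same
variable. Therefore
\begin{equation}\label{eq:minus}
 \|A_-y\|\lesssim\|N^{1/2}(\Delta+1)^{1/2}y\| .
\end{equation}

\subsection{Domains}

Each of $\Delta$ and $\cN$ maps a monomial of degree $k\ge1$ to a sum of
monomials whose coefficients have total modulus $O(k^2)$. The degree, and the
size and diameter of the support, increase by at most a constant. The degree in
the momenta does not increase. By Assumption~\ref{ass},
\[
 \|\Delta^nO\|+\|\cN^nO\|\le C_O^{n+1}(2n)!,
\]
where $C_O$ may depend on $c_0$ and $\xi$. A semibounded symmetric operator with
a dense set of such vectors is essentially self-adjoint
\cite[Theorem~X.40]{rs}.

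By \eqref{eq:plus} and \eqref{eq:minus}, on $\cP$ we have
\[
 \|Ay\|\lesssim\|\cN y\|,\qquad|(y,[A,\cN]y)|\lesssim(y,\cN y).
\]
These are the hypotheses of Nelson's commutator theorem
\cite[Theorem~X.37]{rs}, so $A$ is essentially skew-adjoint on $\cP$. The bounds
and commutator identities above extend to $\dom\cN$, the latter as forms.

The second inequality is inherited by $\cN(1+\epsilon\cN)^{-1}$. Gronwall's
lemma and the limit $\epsilon\to0$ then give the growth bound in part~(i).

\subsection{Averaging over Momenta}

The argument for part~(ii) follows the idea of \cite{dms}. For $y\in\cP_0$ we
have $Ay=A_+y$, $\|Ay\|^2=(y,\Delta y)$ and $A^2y=A_+^2y-\Delta y$. Moreover
\[
 \|A_+^2y\|^2\lesssim(A_+y,\Delta A_+y)=(A_+y,A_+\Delta y-K_+y)
 \lesssim\|\Delta y\|^2+(y,\Delta y).
\]
By closure these relations hold for $y=(1+\Delta)^{-1}\Pi g$. For this $y$ the
right side equals $m_0^2$, where $m_0=\|\Delta^{1/2}(1+\Delta)^{-1/2}\Pi g\|$.
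Since $\Pi g-y=\Delta y$, the bounds on $y$ follow. Finally
\[
 m_0^2=(\Delta y,g)=(A_+^2y,g)+(Ay,Ag)
 \lesssim m_0\bigl(\|(1-\Pi)g\|+\|Ag\|\bigr).
\]

\subsection{Smoothing}

Part~(iii) is a commutator estimate of DiPerna--Lions type \cite{dl}, with
constants independent of the volume. Write $J_N=(1+\varepsilon N)^{-1}$ and
$J_\Delta=(1+\varepsilon\Delta)^{-1}$. Then $[A,J_\varepsilon]g=\varepsilon J_Nk$,
where
\[
 k=(A_++A_-)J_\varepsilon g-J_\Delta(K_++K_-)J_\Delta g .
\]
It suffices to show that $\varepsilon^{1/2}\|(N+1)^{-1/2}k\|\lesssim m(g)$.

By \eqref{eq:plus}, the terms with $A_+$ and $K_+$ contribute at most a constant
times $\varepsilon^{1/2}\|\Delta^{1/2}J_\Delta g\|\lesssim m(g)$. The terms with
$A_-$ and $K_-$ annihilate $\Pi g$. They contribute $\lesssim\|(1-\Pi)g\|$, by
\eqref{eq:minus} and by the adjoint of \eqref{eq:plus} respectively. This proves
part~(iii).

Lastly, let $y\in\dom A\cap\dom N^{1/2}$. Then $J_\varepsilon y\in\dom\cN$, so it
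is approximated by elements of $\cP$ in the joint graph norm. By part~(iii) it is
bounded in that norm, and hence converges weakly to $y$ as $\varepsilon\to0$. A
closed subspace is weakly closed, and this gives the density assertion in
part~(i). \qed

\end{document}
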